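\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\begin{frontmatter}

\title{The Optimal Cost--Utility Trade-off for Fully Dynamic Monotone $k$-Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-submodular cover problem asks for a cheapest $k$-set of utility at least $\tau$. We study it when an oblivious adversary inserts and deletes elements. For monotone utilities and fixed $\alpha,\epsilon>0$, we maintain with high probability a solution of utility at least $(\min\{\frac{\alpha}{1+\alpha},\frac{k}{2k-1}\}-\epsilon)\tau$ and cost at most $(\alpha+\epsilon)\OPT+O(w_{\max})$. Here $w_{\max}$ is the largest element cost in an optimal solution, and the additive term is not needed for integer $\alpha$. The expected amortized number of oracle queries is polynomial in $k$ and in the logarithms of the number of updates and of the cost ratio. This curve is optimal for every fixed $k$ and $\alpha$: any larger utility factor requires polynomially many queries per update. For non-monotone utilities with $k\ge2$, we maintain utility $(\frac12-\epsilon)\tau$ at cost $(2+\epsilon)\OPT$.
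\end{abstract}

\end{frontmatter}

\section{Introduction}

A set function is submodular if the marginal value of an element does not increase as the set grows. A $k$-submodular function describes the same effect when each selected element must also be given one of $k$ positions, such as a topic in influence maximization or a type in sensor placement. Its argument is a $k$-set, that is, a tuple of $k$ disjoint subsets of a ground set $\mathcal X$.

Choosing positions is hard even when there is no constraint. Ward and \v{Z}ivn\'y \cite{WZ} showed that the greedy algorithm has ratio $\frac13$, and that $\frac12$ cannot be beaten for $k=2$. Iwata, Tanigawa and Yoshida \cite{ITY} obtained $\frac12$ in general and $\frac{k}{2k-1}$ for monotone functions, and Chen \cite{Chen} recently proved the latter ratio optimal. Chen et al.\ \cite{Top2} obtained $\frac12$ for non-monotone functions under a knapsack constraint.

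In the $k$-submodular cover problem ($k$-SC), one minimizes cost subject to reaching utility $\tau$. An $(\alpha,\beta)$-bicriteria solution costs at most $\alpha$ times the optimum and has utility at least $\beta\tau$. Offline algorithms appear in \cite{FastSG,Li}. Wang, Gutin, Mao, Du and Zhang \cite{Wang} studied weighted $k$-SC on a stream of insertions. With few queries per element, they obtained the ratios $(O(\frac1\epsilon),\frac{1-\epsilon}2)$ for monotone and $(O(\frac1\epsilon),\frac{1-\epsilon}3)$ for non-monotone functions. They asked whether $\frac13$ can be raised towards $\frac12$ at a moderate cost.

When elements can also be deleted, the results known to us concern $k=1$. Monotone maximization under a size constraint admits ratio $\frac12-\epsilon$ with few queries per update \cite{Lattanzi,Monemizadeh,Bani23}. Chen and Peng \cite{CP} showed that beating $\frac12$ needs polynomially many. For weighted submodular cover, Banihashem et al.\ \cite{Bani24} maintain an $(O(\frac1\epsilon),1-O(\epsilon))$-bicriteria solution in expectation with polylogarithmically many queries per update. We consider the following problem.

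\begin{definition}\label{def}
In \emph{fully dynamic $k$-SC} we are given a threshold $\tau>0$, an oracle for a $k$-submodular function $g$, and numbers $n\ge2$ and $W\ge1$. Starting from the empty set, $n$ insertions and deletions arrive one at a time. The sequence is fixed in advance but unknown to the algorithm. An element $x$ arrives with its cost $w(x)\in[1,W]$, and the cost $w(\bx)$ of a $k$-set is the total cost of its elements. Let $\mathcal X_t$ be the set of elements present after $t$ updates, and let
\[
\OPT_t=\min\{w(\bx): \bx\in(k+1)^{\mathcal X_t},\ g(\bx)\ge\tau\}.
\]
Time $t$ is \emph{feasible} if such a $k$-set exists. After each update the algorithm must hold a $k$-set on $\mathcal X_t$. Its \emph{update complexity} is the expected total number of oracle queries divided by $n$.
\end{definition}

\textbf{Our Contribution}. For monotone $g$, we determine the utility that each cost factor $\alpha$ can buy with polylogarithmic update complexity. The answer is
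\[
\beta_k(\alpha)=\min\Big\{\frac{\alpha}{1+\alpha},\ \frac{k}{2k-1}\Big\}.
\]
For fixed $\alpha$ and $\epsilon$, Theorem \ref{thm:main} maintains utility $(\beta_k(\alpha)-\epsilon)\tau$ with update complexity $(k\log n)^{O(1)}\log(2W)$. The cost is at most $(\alpha+\epsilon)\OPT_t$ plus a constant times the largest element cost in an optimal solution. It is also at most $(\lceil\alpha\rceil+\epsilon)\OPT_t$. Theorem \ref{thm:lower} shows that exceeding $\frac{\alpha}{1+\alpha}$ needs update complexity $n^{\Omega(1)}$, even for unit costs and with any additive constant. Exceeding $\frac{k}{2k-1}$ needs exponentially many queries by \cite{Chen}. Thus the loss due to updates and the loss due to positions do not compound. We point out three further consequences.
\begin{itemize}
\item For monotone $g$ and arbitrary costs we maintain a $(1+\epsilon,\frac12-\epsilon)$-bicriteria solution. This is the utility of \cite{Wang} with cost factor $1+\epsilon$ in place of $O(1/\epsilon)$.
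\item For non-monotone $g$ with $k\ge2$, the same algorithm maintains a $(2+\epsilon,\frac12-\epsilon)$-bicriteria solution. This answers the fully dynamic version of the question in \cite{Wang}. We do not claim that this cost factor is optimal.
\item For $k=1$, utility $(1-\epsilon)\tau$ with update complexity $n^{o(1)}$ needs cost factor at least $\frac1\epsilon-1$. Hence the order of the cost in \cite{Bani24} is optimal for solutions that meet both bounds with constant probability, although $O(\log\frac1\epsilon)$ suffices offline.
\end{itemize}
Like other fully dynamic algorithms, ours stores all present elements. The resource it saves is queries, not memory.

The algorithms of \cite{Wang} accept an element if its gain per unit cost reaches a fixed price $\theta$. For small elements their analysis gives utility $\min\{\theta\alpha\OPT,(\tau-\theta\OPT)/2\}\le\frac{\alpha}{2\alpha+1}\tau$, which is where the cost $O(1/\epsilon)$ comes from. We let the price move. An imaginary guide, who knows an optimal solution, raises the price when the algorithm spends and lowers it when optimal elements are used up. The guide needs to intervene only a constant number of times, and the data structure has only $O(\log n)$ levels. So all possible lists of interventions can be run in parallel.

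Several ingredients come from earlier work. Levels rebuilt at geometric rates are used in \cite{Lattanzi}. Sampling in inverse proportion to the gain is used against deletions in \cite{Zhang}. Steering a price by the deviation from a spending target is the idea of dual descent in online allocation \cite{BLM}; here the target is the unknown optimal solution. Our lower bound uses the tree construction of Chen and Peng \cite{CP}, which builds on Feldman et al.\ \cite{FNSZ}, with weights chosen for the given $\alpha$.

\section{Preliminaries}

Let $[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$, and let $(k+1)^{\mathcal X}$ be the family of $k$-sets on $\mathcal X$. We view a $k$-set $\bs$ as a set of pairs $(x,i)$ with distinct elements $x$. We write $E(\bs)$ for its set of elements, $\bs(x)$ for the position of $x$, and $\mathbf 0$ for the empty $k$-set. Inclusion and intersection of sets of pairs are denoted by $\sqsubseteq$ and $\sqcap$. The $k$-set $\bs\sqcup\bt$ is the union, without the elements that would receive two positions. A function $g$ is \emph{$k$-submodular} if
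\[
g(\bs)+g(\bt)\ge g(\bs\sqcap\bt)+g(\bs\sqcup\bt)\qquad\text{for all }\bs,\bt,
\]
and \emph{monotone} if $\bs\sqsubseteq\bt$ implies $g(\bs)\le g(\bt)$. We assume $g\ge0$ and $g(\mathbf 0)=0$. For $x\notin E(\bs)$ let $\Delta_{x,i}g(\bs)=g(\bs\sqcup(x,i))-g(\bs)$. By \cite{WZ}, $g$ is $k$-submodular if and only if it has the following two properties:
\begin{itemize}
\item \emph{orthant submodularity}: $\Delta_{x,i}g(\bs)\ge\Delta_{x,i}g(\bt)$ for $\bs\sqsubseteq\bt$ and $x\notin E(\bt)$;
\item \emph{pairwise monotonicity}: $\Delta_{x,i}g(\bs)+\Delta_{x,j}g(\bs)\ge0$ for $i\ne j$.
\end{itemize}

The following result limits the utility, whatever the cost.

\begin{theorem}[\cite{Chen}]\label{thm:chen}
For fixed $k\ge2$ and $\epsilon>0$, a $(\frac{k}{2k-1}+\epsilon)$-approximation for unconstrained monotone $k$-submodular maximization requires exponentially many oracle queries.
\end{theorem}

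As noted in \cite{Wang}, such a bound carries over to $k$-SC. One inserts all elements, tries a geometric grid of thresholds between the largest singleton value and $n$ times that value, and returns the best solution found in repeated runs.

We treat two cases together. In both, $c=1/\beta-1$.
\begin{itemize}
\item[(M)] $g$ is monotone, $k\ge1$, $\alpha>0$, $(k-1)\alpha\le k$ and $\beta=\frac{\alpha}{1+\alpha}$.
\item[(N)] $g$ is arbitrary, $k\ge2$, $\alpha=\frac32$ and $\beta=\frac12$.
\end{itemize}
Given a vector $y\in\mathbb R^k$ of marginal gains and a number $0\le T<\max_iy_i$, we define a distribution $p=p(y,T)$ on positions.

In case (M), $p_i$ is proportional to $((y_i-T)^+)^{k-1}$. This is the rule of \cite{ITY}, applied to the gains in excess of $T$. In case (N) we use only the two best positions, as in \cite{Top2}, but with different probabilities. Name the positions so that $y_1\ge y_2\ge\cdots$, and let $\rho=y_2/y_1$. If $\rho\le\frac13$ then $p_1=1$. Otherwise $p_1=\frac{2-\rho}{3-\rho}$ and $p_2=\frac1{3-\rho}$. In both cases $p_i>0$ implies $y_i>0$.

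Call $a\in\mathbb R^k$ \emph{admissible} for $y$ if $a\le y$ and, in addition, $a\ge0$ in case (M), or $a_i+a_j\ge0$ for all $i\ne j$ in case (N).

\begin{lemma}\label{lem:rule}
Let $a$ be admissible for $y$.
\begin{enumerate}
\item[(a)] If $0\le T<\max_iy_i$ and $p=p(y,T)$, then $Z=\sum_ip_i(cy_i+a_i)$ satisfies $Z\ge T/\alpha$, and $Z-a_j\ge T/\alpha-T$ for every $j$.
\item[(b)] $\max_ia_i\ge0$ and $\max_i(cy_i+a_i)\ge\max_iy_i/\alpha\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In case (M) we have $c=1/\alpha\ge\frac{k-1}k$. Let $d_i=(y_i-T)^+$. Then $\sum_ip_iy_i=T+\sum_ip_id_i$, so $Z\ge cT$. By the AM--GM inequality,
\[
d_j\sum_{i\ne j}d_i^{k-1}\le\sum_{i\ne j}\Big(\frac1kd_j^k+\frac{k-1}kd_i^k\Big)=\frac{k-1}k\sum_id_i^k .
\]
Thus $(1-p_j)d_j\le c\sum_ip_id_i$, and
\[
a_j-\sum_ip_ia_i\le(1-p_j)y_j\le T+c\sum_ip_id_i .
\]
This gives $Z-a_j\ge cT-T$.

In case (N) we have $c=1$. Scale so that $y_1=1$. It suffices to show $Z\ge\frac23$ and $Z\ge a_j$ for all $j$. Note that $-\rho\le-a_2\le a_1\le1$, and $a_j\le\rho$ for $j\ne1$. If $\rho\le\frac13$, then $Z=1+a_1$ and both claims follow. Otherwise $a_1+a_2\ge0$ gives
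\[
Z\ge\frac{2+(1-\rho)a_1}{3-\rho}\ge\frac{2-\rho+\rho^2}{3-\rho}.
\]
The middle term is at least $a_1$ because $a_1\le1$. The last term is at least $\frac23$ because $3\rho^2\ge\rho$, and at least $\rho$ because $2(1-\rho)^2\ge0$.

(b) Admissibility gives $\max_iy_i\ge\max_ia_i\ge0$. If $\max_iy_i>0$, let $T$ tend to it in (a). Otherwise the position maximizing $a_i$ has $a_i=y_i=0$.\qed
\end{proof}

\section{Dynamic Algorithm with Known Guess of Optimal Value}

In this section we are given a guess $B$ of the optimal cost and a short list of instructions, called a plan. Section \ref{sec:full} removes both assumptions. We scale utilities and costs so that $\tau=B=1$.

\subsection{The dynamic algorithm}

Fix an accuracy $0<\eta\le\frac1{10}$ and define the constants
\[
\Lambda=\frac4{\eta^2},\qquad \delta=\frac{\eta}{\Lambda(4+2/\alpha)},\qquad J=\Big\lceil\log_{1+\eta}\frac1\delta\Big\rceil,
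\]
\[
N=\Big\lceil\frac{3\alpha+2}{\delta}\Big\rceil,\qquad K=\frac2\beta+2,\qquad \gamma=\frac{\eta^2}{4K(N+2)}.
\]
Note that $\delta\le\eta$ and $\delta/\alpha\le\eta$. Let $r=O(\log n)$ be the least integer $r\ge1/\gamma$ with
\begin{equation}\label{eq:r}
(2n+N)\big(e^{-r/4}+2^{1-\gamma r}\big)\le\frac{\eta}{4K}.
\end{equation}
Let $L=\lfloor\log_2n\rfloor$. Put $r_0=1$, and $r_\ell=r$ for $\ell\ge1$.

An element $x$ is \emph{big} if $g((x,i))\ge1$ for some $i$. Algorithm \ref{AL1} ignores big elements and elements of cost more than $1$. Any other element is \emph{light} if $w(x)\le\delta$, and \emph{heavy} otherwise. A heavy element has \emph{class} $j\in[J]$ if $\delta(1+\eta)^{j-1}<w(x)\le\delta(1+\eta)^j$.

The algorithm has levels $L,L-1,\dots,0$, and level $\ell$ is rebuilt every $2^\ell$ updates. So at time $t$ its latest rebuild was at time $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$. A rebuild works on a $k$-set $\bx$, a price $\theta$, a counter $\sigma$ and a set $Q$ of candidates. For $x\notin E(\bx)$, let $y(x)=(\Delta_{x,i}g(\bx))_{i\in[k]}$, and let $\mu(x)$ be its largest entry. The following notions always refer to the current $\bx$ and $\theta$.
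\begin{itemize}
\item A light element $x\in Q\setminus E(\bx)$ is \emph{eligible} if $\mu(x)>\theta w(x)$. Its \emph{mean gain} is $\sum_ip_iy_i(x)>0$, where $p=p(y(x),\theta w(x))$.
\item The \emph{leaders} of class $j$ at level $\ell$ are the $r_\ell2^\ell$ elements of that class in $Q\setminus E(\bx)$ with the largest $\mu$, or all of them if there are fewer. Ties are broken in a fixed order.
\end{itemize}
A rebuild of level $\ell$ uses three operations.
\begin{itemize}
\item \textsc{Fill}: repeat the following while $\sigma<\delta$. Sample each element of $Q$ independently with probability $2^{-\ell}$. If the sample has fewer than $r_\ell$ eligible elements, return. Otherwise draw one of them, $x$, with probability inversely proportional to its mean gain. Draw $i$ from $p(y(x),\theta w(x))$, add $(x,i)$ to $\bx$, and add $w(x)$ to $\sigma$.
\item \textsc{Price}$(\theta')$, where $\theta'\in[0,\Lambda\eta]$ is a multiple of $\eta$: set $\theta:=\theta'$ and $\sigma:=0$.
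\item \textsc{Take}$(j,i)$, where $j\in[J]$ and $i\in[k]$: draw a leader $x$ of class $j$ uniformly, if there is one, and add $(x,i)$ to $\bx$.
\end{itemize}
A \emph{plan} is a list of at most $N$ \textsc{Price} and \textsc{Take} instructions, each marked with a level. For fixed $\alpha$ and $\eta$ there are $(k\log n)^{O(1)}$ plans.

\begin{algorithm}[htb]
\caption{Dynamic algorithm for a guess $B$ and a plan $\pi$}
\label{AL1}
\begin{algorithmic}[1]
\STATE $(\bx_\ell,\theta_\ell,\sigma_\ell,P_\ell):=(\mathbf 0,0,0,\emptyset)$ for $\ell=0,\dots,L+1$
\FOR{$t=1,\dots,n$}
\STATE If update $t$ deletes an element, remove it from all $\bx_\ell$ and $P_\ell$
\FOR{each $\ell$ such that $2^\ell$ divides $t$, in decreasing order}
\STATE $(\bx,\theta,\sigma):=(\bx_{\ell+1},\theta_{\ell+1},\sigma_{\ell+1})$
\STATE $Q:=P_{\ell+1}\cup\{$light or heavy $x\in\mathcal X_t$ last inserted after time $t_{\ell+1}\}$
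\STATE \textsc{Fill}
\FOR{each instruction of $\pi$ marked $\ell$, in order}
\STATE Execute the instruction, then \textsc{Fill}
\ENDFOR
\STATE $P_\ell:=$ the leaders of all classes
\STATE If at most $2r2^\ell$ elements are eligible, add them to $P_\ell$
\STATE $(\bx_\ell,\theta_\ell,\sigma_\ell):=(\bx,\theta,\sigma)$
\ENDFOR
\STATE Output $\bx_0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{AL1}}

\begin{lemma}\label{lem:time}
For fixed $\alpha$ and $\eta$ and any plan, Algorithm \ref{AL1} has update complexity $O(k\log^3n)$. It queries only present elements.
\end{lemma}

\begin{proof}
We have $|P_\ell|\le(J+2)r2^\ell$, and $t-t_{\ell+1}\le2^\ell$ when level $\ell$ is rebuilt. So $|Q|=O(r2^\ell)$ at level $\ell$. A rebuild draws at most $|Q|+N+1$ samples, each of expected size $O(r)$, and scans $Q$ at most $N+1$ times. It therefore makes $O(kr^22^\ell)$ queries in expectation. Level $\ell$ is rebuilt at most $n/2^\ell$ times, and there are $L+1$ levels. A deleted element is removed before any further query.\qed
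\end{proof}

For the rest of this section, fix a feasible time $t$ and an optimal solution $\bv$ at that time. Assume that $w(\bv)\le1$ and that $\bv$ has no big element. Let $w_{\rm l}$ and $w_{\rm h}$ be the total costs of its light and heavy elements. Every proper restriction of $\bv$ is cheaper than $\bv$ and so has utility less than $1$. As no element of $\bv$ is big,
\begin{equation}\label{eq:two}
g(\bv')\le2\qquad\text{for all }\bv'\sqsubseteq\bv.
\end{equation}

The output at time $t$ is produced by the rebuilds of the levels $\ell$ with $t_\ell>0$, at the times $t_\ell$, in decreasing order of $\ell$. We call this sequence of rebuilds the \emph{run}. Between two of them, deleted elements leave $\bx$.

Each addition of a pair to $\bx$ is a \emph{pick}, and its \emph{gain} is the resulting change of $g(\bx)$. Every gain is less than $1$. A run has at most $n$ picks, since different picks correspond to different insertions. At level $\ell$, an element is \emph{doomed} if it is deleted at some time in $(t_\ell,t]$. Fewer than $2^\ell$ elements are doomed at level $\ell$, and they do not depend on the random choices.

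The output consists of the picks that were not doomed. When such a pick was made, $\bx$ contained all the earlier ones. By orthant submodularity,
\begin{equation}\label{eq:survive}
g(\bx_0)\ge\text{the total gain of the picks that were not doomed}.
\end{equation}

We compare the run with $\bv$ by a fractional form of the exchange argument of \cite{WZ,ITY}. It uses the following notation.
\begin{itemize}
\item Each element $x$ has a \emph{share} $u_x\in[0,1]$, initially $1$ on $E(\bv)$ and $0$ elsewhere. Shares only decrease, and a pick of $x$ sets $u_x:=0$. Light elements will always have share $0$ or $1$.
\item The random $k$-set $\bv[u]$ contains each pair $(x,\bv(x))$ of $\bv$ independently with probability $u_x$. It has no element in common with $\bx$.
\item $G$ is the total gain of all picks so far, doomed or not.
\item $D=\EE\, g(\bx\sqcup\bv[u])-g(\bx)$, where the expectation is over $\bv[u]$ only, and $\Phi=G/\beta+D$.
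\item $s$ is the total cost of all light picks so far, and $b$ is the total cost of the light elements of $\bv$ with share $0$. The \emph{balance} is $z=s/\alpha-b$.
\end{itemize}
Initially $\Phi=g(\bv)\ge1$ and $z=0$. By orthant submodularity and (\ref{eq:two}), $D\le2$ at all times.

For $x\notin E(\bx)$, let $u'$ be $u$ with the share of $x$ set to $0$, and put $a_i(x)=\EE\,\Delta_{x,i}g(\bx\sqcup\bv[u'])$. The vector $a(x)$ is admissible for $y(x)$, being an average of admissible vectors.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] A pick $(x,i)$ changes $\Phi$ by $cy_i(x)+a_i(x)-u_xa_{\bv(x)}(x)$, where $u_x$ is the share before the pick and the last term is absent if $u_x=0$.
\item[(b)] Lowering a positive share $u_x$ by $d$ decreases $\Phi$ by at most $d\mu(x)$.
\item[(c)] Removing elements from $\bx$ does not decrease $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
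The quantity $\EE\,g(\bx\sqcup\bv[u])$ is affine in $u_x$ with slope $a_{\bv(x)}(x)\le\mu(x)$. This gives (b). For (a), first lower $u_x$ to $0$ and then add $(x,i)$. The addition raises $G/\beta$ by $(1+c)y_i(x)$ and $D$ by $a_i(x)-y_i(x)$. In (c), $G$ is unchanged, and $D$ does not decrease by orthant submodularity.\qed
\end{proof}

We now describe a \emph{guide} who knows $\bv$ and the update sequence, and who writes the plan while watching the run. To \emph{reprice} is to issue \textsc{Price}$(\eta\lfloor\Lambda z^+/\eta\rfloor)$. Each time \textsc{Fill} ends at a level $\ell$, the guide applies the first of the following rules that fits.
\begin{enumerate}
\item If $\sigma\ge\delta$, reprice.
\item Suppose some heavy $o\in Q$ has $u_o>0$, and either $\ell=0$ or $o$ is not a leader. Take the first such $o$ in a fixed order and issue \textsc{Take} for its class. Choose the position after seeing the drawn element $x$. If $u_x>0$, choose $i$ maximizing $a_i(x)$. If $u_x=0$, choose $i$ maximizing $cy_i(x)+a_i(x)$, and then lower $u_o$ by $\min\{u_o,1/\alpha\}$.
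\item Otherwise, go in a fixed order through the light elements of $Q$ that have share $1$ and are not eligible, and \emph{discard} each by setting its share to $0$. As soon as the cost discarded since the last repricing (or since the start) reaches $\delta$, stop discarding and reprice. If this does not happen, issue no more instructions at this level.
\end{enumerate}
A sample is \emph{bad} if it contains at least $\gamma r$ doomed elements, or if it contains fewer than $r_\ell$ eligible elements although more than $2r2^\ell$ elements are eligible. The guided run \emph{halts} as soon as
\begin{center}
(i) level $0$ is finished,\quad (ii) $z\ge\eta$,\quad (iii) $G\ge1$,\quad or (iv) a sample is bad.
\end{center}
Here an application of Rule 2 counts as a single step.

\begin{lemma}\label{lem:guide}
In every guided run the following hold.
\begin{enumerate}
\item[(a)] All gains are non-negative, $G\le2$, and Rule 2 never decreases $\Phi$.
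\item[(b)] $s\le\alpha(w_{\rm l}+2\eta)$, and the heavy picks cost at most $(1+\eta)\lceil\alpha\rceil w_{\rm h}$.
\item[(c)] The instructions issued form a plan.
\item[(d)] If level $0$ is finished, then all shares are $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Light picks have positive gain. Consider Rule 2. If $u_x>0$, the chosen position has $y_i(x)\ge a_i(x)\ge\max\{0,a_{\bv(x)}(x)\}$, so the gain and the change of $\Phi$ are non-negative.

If $u_x=0$, the pick raises $\Phi$ by at least $\mu(x)/\alpha$, by Lemma \ref{lem:rule}(b). Its gain is non-negative because $(1+c)y_i(x)\ge cy_i(x)+a_i(x)\ge0$. Before the pick we have $\mu(x)\ge\mu(o)$: either $o$ is not a leader, or $\ell=0$ and $x$ is the best element of its class. The pick does not increase $\mu(o)$, so lowering $u_o$ decreases $\Phi$ by at most $\mu(x)/\alpha$. Finally, $G\le2$ by (iii).

(b) A step raises $z$ by at most $\delta/\alpha\le\eta$, so $z\le2\eta$ by (ii). Hence $s=\alpha(b+z)\le\alpha(w_{\rm l}+2\eta)$. Charge a heavy pick to $x$ if $u_x>0$, and to $o$ otherwise. The charged element lies in $\bv$ and has the same class as the pick. Its share falls by $1/\alpha$ or to $0$, so it is charged at most $\lceil\alpha\rceil$ times.

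(c) Rule 1 issues at most $s/\delta\le2\alpha/\delta$ instructions, and Rule 3 at most $1/\delta$. Rule 2 issues at most $\lceil\alpha\rceil/\delta$, since $\bv$ has at most $1/\delta$ heavy elements. The total is at most $N$. The prices lie in $[0,\Lambda\eta]$ by (ii).

(d) Suppose a level $\ell\ge1$ is finished. By Rules 2 and 3, every element of $Q$ with positive share is a leader or is eligible. As $\sigma<\delta$, the last \textsc{Fill} ended on a sample with fewer than $r$ eligible elements. That sample was not bad, so at most $2r2^\ell$ elements are eligible. Hence every element of $Q$ with positive share is put in $P_\ell$.

An element of $\bv$ enters $Q$ at the level $\ell$ for which its last insertion up to time $t$ lies in $(t_{\ell+1},t_\ell]$. It is not deleted afterwards, so it stays in $Q$ while its share is positive. When level $0$ is finished, no heavy element of $Q$ has positive share, by Rule 2. The last sample was all of $Q$ and $r_0=1$, so no element is eligible. Rule 3 has therefore discarded all remaining light elements of $\bv$.\qed
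\end{proof}

The next lemma is the heart of the analysis. Each light step changes $\Phi$, in expectation, by at least the price times the change of the balance. The price is nearly a function of the balance, so these changes telescope.

\begin{lemma}\label{lem:pot}
With probability at least $\eta/K$, the guided run halts with $G\ge\beta(1-7\eta)$ or halts on a bad sample.
\end{lemma}

\begin{proof}
Consider a light pick of $x$, and condition on everything before its position is drawn. The balance changes by $\Delta z=w(x)(1/\alpha-u_x)$, where $u_x\in\{0,1\}$. Lemma \ref{lem:phi}(a) and Lemma \ref{lem:rule}(a) with $T=\theta w(x)$ give
\begin{equation}\label{eq:step}
\EE[\Delta\Phi]\ge\theta\,\Delta z .
\end{equation}
A discarded element $x$ has $\mu(x)\le\theta w(x)$ and $\Delta z=-w(x)$, so (\ref{eq:step}) holds for it by Lemma \ref{lem:phi}(b). All other steps leave $z$ unchanged and do not decrease $\Phi$.

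At the start, and just after each repricing, $|\theta-\Lambda z^+|\le\eta$. Until the next repricing, the light picks cost less than $2\delta$, and so do the discarded elements. This holds across levels, because $\sigma$ is passed down. So $z$ moves by at most
\[
2\delta(1/\alpha+1)+2\delta=\eta/\Lambda .
\]
Hence in every step $|\theta-\Lambda\xi^+|\le2\eta$ for all $\xi$ between the old and the new balance. By the mean value theorem, the step changes $\frac\Lambda2(z^+)^2$ by at most $\theta\Delta z+2\eta|\Delta z|$. Put
\[
\Psi=\Phi-\tfrac\Lambda2(z^+)^2 .
\]
By (\ref{eq:step}), $\Psi+2\eta\sum|\Delta z|$ is a submartingale, where the sum runs over the steps so far. The number of steps is bounded, and $\sum|\Delta z|\le s/\alpha+b\le3$. Therefore $\EE\Psi\ge1-6\eta$ when the run halts.

If the run halts by (i), then $D=0$ by Lemma \ref{lem:guide}(d). If it halts by (ii), then $D\le2\le\frac\Lambda2(z^+)^2$. In both cases $\Psi\le G/\beta$. Halting by (iii) or (iv) lies within the event of the lemma. So outside this event $\Psi<1-7\eta$, while always $\Psi\le2/\beta+2=K$. If the event has probability $q$, then $1-6\eta\le1-7\eta+Kq$.\qed
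\end{proof}

\begin{lemma}\label{lem:loss}
The guided run halts on a bad sample with probability at most $\eta/(4K)$. The total gain of its doomed picks exceeds $\eta$ with probability at most $\eta/(4K)$.
\end{lemma}

\begin{proof}
Condition on the past and consider a sample at level $\ell$. With $m=\lceil\gamma r\rceil$, it contains at least $m$ doomed elements with probability at most $\binom{2^\ell}{m}2^{-\ell m}\le1/m!\le2^{1-\gamma r}$. If more than $2r2^\ell$ elements are eligible, it contains fewer than $r$ of them with probability at most $e^{-r/4}$, by the Chernoff bound. There are at most $n+(L+1+N)\le2n+N$ samples, so (\ref{eq:r}) gives the first claim.

Consider a light pick from a sample that is not bad. At most a $\gamma$ fraction of the eligible elements of the sample are doomed; at level $0$ none is. Each is drawn with probability inversely proportional to its mean gain, so all of them contribute equally to the expected gain. Thus the doomed light picks have expected total gain at most $\gamma\,\EE G\le2\gamma$.

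When Rule 2 applies at a level $\ell\ge1$, the class has exactly $r2^\ell$ leaders, since $o$ is not among them. So each of the at most $N$ heavy picks is doomed with probability at most $1/r\le\gamma$, and its gain is less than $1$. The expected doomed gain is at most $(N+2)\gamma=\eta^2/(4K)$. Markov's inequality gives the second claim.\qed
\end{proof}

\begin{theorem}\label{thm:plan}
Assume case (M) or (N). Let $\bv$ be optimal at time $t$, with $w(\bv)\le B$ and no big element. Let $q_\pi$ be the probability that the output of Algorithm \ref{AL1} with plan $\pi$ at time $t$ satisfies, in the original units,
\begin{equation}\label{eq:good}
g(\bx_0)\ge(\beta-8\eta)\tau,\qquad
w(\bx_0)\le\alpha w_{\rm l}+\lceil\alpha\rceil w_{\rm h}+3(\alpha+1)\eta B .
\end{equation}
Then $\sum_\pi q_\pi\ge\eta/(2K)$, where the sum is over all plans.
\end{theorem}

\begin{proof}
Call a guided run good if $G\ge\beta(1-7\eta)$ and its doomed gain is at most $\eta$. By Lemmas \ref{lem:pot} and \ref{lem:loss}, this has probability at least $\eta/(2K)$.

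The guide is deterministic. So a guided run is described by the record of its random draws, and no record is a proper prefix of another. Each record determines a plan $\pi$. The run of Algorithm \ref{AL1} with the fixed plan $\pi$ begins with that record with exactly the probability that the guided run does. Different records with the same plan are disjoint events. It therefore suffices to prove (\ref{eq:good}) for a run that begins with a good record and uses the plan of that record.

After the record ends, the plan has no further instruction. So all further picks are light and have positive gain. They cost less than $2\delta$ in total, because $\sigma$ is not reset. By (\ref{eq:survive}), $g(\bx_0)\ge\beta(1-7\eta)-\eta\ge\beta-8\eta$. By Lemma \ref{lem:guide}(b),
\[
w(\bx_0)\le\alpha(w_{\rm l}+2\eta)+2\delta+(1+\eta)\lceil\alpha\rceil w_{\rm h}
\le\alpha w_{\rm l}+\lceil\alpha\rceil w_{\rm h}+3(\alpha+1)\eta .
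\]
\qed
\end{proof}

\section{The fully dynamic algorithm}\label{sec:full}

Algorithm \ref{AL2} runs Algorithm \ref{AL1} for every guess and every plan. The useful guess and plan may change from one update to the next. The algorithm does not need to identify them, because it can evaluate the outputs.

\begin{algorithm}[htb]
\caption{Fully dynamic $k$-SC}
\label{AL2}
\begin{algorithmic}[1]
\STATE $\eta:=\epsilon/(10(\alpha+1))$ and $R:=\lceil(4K/\eta)\ln n\rceil$
\STATE For each $B\in\{1,2,4,\dots,2^{\lceil\log_2(nW)\rceil}\}$ and each plan, start $R$ independent copies of Algorithm \ref{AL1}
\FOR{each update}
\STATE Pass it to all copies, and update the list of present big elements
\STATE Let $H$ consist of the outputs of all copies and, if there is a big element, a cheapest one in its best position
\STATE Output a cheapest $\bx\in H$ with $g(\bx)\ge(\beta-\epsilon)\tau$, or $\mathbf 0$ if there is none
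\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\alpha>0$ and $0<\epsilon\le1$. There are a constant $C=C(\alpha,\epsilon)$ and a randomized algorithm for the problem of Definition \ref{def}, with update complexity $O((k\log n)^C\log(2W))$, for which the following holds with probability at least $1-1/n$. At every feasible time $t$, the output $\bx$ satisfies
\[
w(\bx)\le\min\big\{(\alpha+\epsilon)\OPT_t+Cw_{\max},\ (\lceil\alpha\rceil+\epsilon)\OPT_t\big\},
\]
where $w_{\max}$ is the largest element cost in a fixed optimal solution at time $t$, and
\begin{enumerate}
\item[(a)] $g(\bx)\ge(\beta_k(\alpha)-\epsilon)\tau$, in the version for monotone $g$ and $k\ge1$;
\item[(b)] $g(\bx)\ge(\frac12-\epsilon)\tau$, in the version for arbitrary $g$, $k\ge2$ and $\alpha=\frac32$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), if $(k-1)\alpha>k$, replace $\alpha$ by $\frac{k}{k-1}\in(1,2]$. This keeps $\beta_k(\alpha)$ and only strengthens the cost bound. So we are in case (M) or (N), and we run Algorithm \ref{AL2}. It has $(k\log n)^{O(1)}\log(2W)$ copies, and Lemma \ref{lem:time} gives the update complexity.

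Fix a feasible time $t$ and an optimal solution $\bv$. If $\bv$ has a big element, then $H$ contains a solution of utility at least $\tau$ and cost at most $\OPT_t$. Otherwise take the guess with $\OPT_t\le B\le2\OPT_t$. By Theorem \ref{thm:plan}, the probability that no copy for this guess satisfies (\ref{eq:good}) is at most
\[
\prod_\pi(1-q_\pi)^R\le e^{-R\eta/(2K)}\le n^{-2}.
\]
A copy satisfying (\ref{eq:good}) has utility at least $(\beta-\epsilon)\tau$ and cost at most
\[
(\alpha+\epsilon)\OPT_t+(\lceil\alpha\rceil-\alpha)w_{\rm h}.
\]
Now $w_{\rm h}\le\OPT_t$. Moreover, if $w_{\rm h}>0$ then $w_{\max}>\delta B$, so $w_{\rm h}\le B\le w_{\max}/\delta$. This gives both cost bounds. A union bound over $t$ completes the proof.\qed
\end{proof}

\section{The matching lower bound}

In this section we show that the term $\frac{\alpha}{1+\alpha}$ cannot be improved. The instance and the search argument follow Chen and Peng \cite{CP}, whose result corresponds to $\alpha=1$. We first choose the weights. For an integer $h\ge2$ let
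\[
q_j=(1-j/h)^{1/(1+\alpha)}\quad(0\le j\le h),\qquad p_j=1-q_j/q_{j-1}\quad(1\le j\le h).
\]

\begin{lemma}\label{lem:weights}
Fix $\alpha>0$ and $C\ge0$. As $h\to\infty$, uniformly over all $n_1,\dots,n_h\ge0$ with $\sum_in_i\le\alpha h+C$,
\[
U:=\sum_{j=1}^{h-1}(q_{j-1}-q_j)\prod_{i\le j}(1-p_i)^{n_i}\ge\frac1{1+\alpha}-o(1).
\]
\end{lemma}

\begin{proof}
Let $h'=\lfloor h-\sqrt h\rfloor$. For $i<h$ let $\lambda_i=-\ln(1-p_i)$, so that $\lambda_i\le\frac1{(1+\alpha)(h-i)}$. Keep only the terms with $j\le h'$, and use $e^{-x}\ge A(1-\ln A-x)$ with $A=q_j^\alpha$. This gives
\[
U\ge\sum_{j\le h'}(q_{j-1}-q_j)q_j^\alpha(1-\alpha\ln q_j)
-\sum_{i\le h'}n_i\lambda_i\sum_{j=i}^{h'}(q_{j-1}-q_j)q_j^\alpha .
\]
The first sum is a Riemann sum whose mesh and lower endpoint tend to $0$. It tends to
\[
\int_0^1q^\alpha(1-\alpha\ln q)\,dq=\frac1{1+\alpha}+\frac\alpha{(1+\alpha)^2}.
\]
The inner sum of the second term is at most $\int_0^{q_{i-1}}q^\alpha dq=\frac{h-i+1}{(1+\alpha)h}$. So the second term is at most
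\[
\frac{(\alpha h+C)(1+h^{-1/2})}{(1+\alpha)^2h}=\frac{\alpha}{(1+\alpha)^2}+o(1).
\]
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\alpha>0$, $C\ge0$, $\zeta>0$ and $\frac\alpha{1+\alpha}<\beta\le1$. Consider an algorithm for fully dynamic $k$-SC with monotone $g$ and unit costs. Suppose that at each feasible time $t$, with probability at least $\zeta$, its output satisfies $w(\bx)\le\alpha\OPT_t+C$ and $g(\bx)\ge\beta\tau$. Then its update complexity is $n^{\Omega(1)}$ for infinitely many $n$. This holds even if it may query all elements inserted so far, including deleted ones.
\end{theorem}

\begin{proof}
Let $\xi=\frac13(\beta-\frac\alpha{1+\alpha})$. Fix $h$ so that the $o(1)$ term in Lemma \ref{lem:weights} is at most $\xi$. Let $M=\lceil(\alpha h+C)/\xi\rceil$, and let $d$ be a large integer.

\emph{The instance.} The elements are partitioned into groups, which form a complete $d$-ary tree with depths $1,\dots,h$. Each of the $d^{j-1}$ groups of depth $j$ has $2d^{h-j+1}$ elements. Every group other than the root has an \emph{anchor}, which is an element of its parent group. The anchors are uniformly random, subject to sibling groups having distinct anchors. Making the anchor of a group the parent of all its elements gives a forest on the elements.

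For fixed anchors, mark each element of depth $j$ independently with probability $p_j$. Call an element \emph{active} if it is marked and none of its ancestors is. Let $f_0(S)$ be the probability that $S$ contains an active element. This is a weighted coverage function. Hence
\[
f(S)=\min\{1,\ f_0(S)+|S|/M\}
\]
is monotone and submodular, and $g(\bx)=f(E(\bx))$ is monotone and $k$-submodular. Let $\tau=1$.

The updates follow a depth-first traversal of the tree of groups. The elements of a group are inserted when its visit begins and deleted when its visit ends. So $n=4hd^h$, and the update sequence does not depend on the anchors. A \emph{checkpoint} is a time at which the insertion of a group of depth $h$ has just been completed.

\emph{A good output contains an anchor.} At a checkpoint, the present groups $G_1,\dots,G_h$ form a path. Call the anchors of $G_2,\dots,G_h$ current. Together with any element of $G_h$ they have $f_0=1$, since $p_h=1$. So the checkpoint is feasible and $\OPT_t\le h$.

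Let $S$ be a set of at most $\alpha h+C$ present elements that contains no current anchor, and let $n_i=|S\cap G_i|$. For $j<h$, the shallowest marked current anchor has depth $j$ with probability $q_{j-1}-q_j$. If this happens, and the elements of $S$ of depth at most $j$ are all unmarked, then $S$ has no active element. These two events are independent. Hence $1-f_0(S)\ge U$, and $f(S)\le\frac\alpha{1+\alpha}+2\xi<\beta$. So at each checkpoint, with probability at least $\zeta$, the output has at most $M$ elements and contains a current anchor.

\emph{Anchors are hard to find.} A \emph{probe} of an element reveals whether it is the anchor of a group whose visit has begun, and if so, of which group. The value $f_0(S)$ depends only on the shape of the forest formed by $S$ and its ancestors, with $S$ distinguished. The tree of groups determines this shape once we know which of those ancestors coincide with which elements of $S$. So a query on fewer than $M$ inserted elements can be answered by probing them. All other queries return $1$.

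At each checkpoint we also probe the output if it has at most $M$ elements. If the algorithm makes $X$ queries, the number of probes is $Y\le M(X+d^{h-1})$.

Let $F$ be a group of depth $j+1$, and let $Y_F$ be the number of probes during its visit. Condition on the coins of the algorithm, on the anchors of the groups visited earlier, and on the anchors of the descendants of $F$. The anchor of $F$ is then uniform on at least $m_j=d^{h-j+1}$ elements. Until it is probed, the answers during the visit do not depend on it. Put $\kappa=\zeta/(2h)$. The first $\lfloor\kappa m_j\rfloor$ probes of the visit find it with probability at most $\kappa$. By Markov's inequality, it is probed during the visit with probability at most $\kappa+\EE Y_F/(\kappa m_j)$.

The visits of the $d^j$ groups of depth $j+1$ are disjoint. At a uniformly random checkpoint, $G_{j+1}$ is uniform among these groups. Averaging over checkpoints and summing over $j$ gives
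\[
\zeta\le h\kappa+\frac{h\,\EE Y}{\kappa d^{h+1}} .
\]
Thus $\EE Y\ge\kappa^2d^{h+1}$, and $\EE X=\Omega(d^{h+1})=\Omega(n^{1+1/h})$. This bound then holds for some fixed choice of the anchors.\qed
\end{proof}

\begin{corollary}
Fix $k\ge1$, $\alpha>0$ and $0<\beta\le1$. Consider fully dynamic $k$-SC with monotone $g$ and unit costs. The task is to output, at each feasible time and with probability at least $\frac23$, a $k$-set of cost at most $\alpha\OPT_t+O(1)$ and utility at least $\beta\tau$. If $\beta<\beta_k(\alpha)$, this can be done with polylogarithmic update complexity. If $\beta>\beta_k(\alpha)$, it cannot be done with update complexity $n^{o(1)}$.
\end{corollary}

\begin{proof}
The function $\beta_k$ is continuous, so the first claim follows from Theorem \ref{thm:main} with a slightly smaller $\alpha$ and a small $\epsilon$. The second follows from Theorems \ref{thm:chen} and \ref{thm:lower}.\qed
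\end{proof}

\section{Conclusion}

For monotone utilities and an oblivious adversary, the cost--utility trade-off of fully dynamic $k$-SC with polylogarithmic update complexity is $\min\{\frac{\alpha}{1+\alpha},\frac{k}{2k-1}\}$. This holds up to $\epsilon$ and, for fractional $\alpha$, up to an additive term in the cost. For $k\ge2$, spending more than $\frac{k}{k-1}$ times the optimum brings no further utility in the worst case.

Two questions remain. For non-monotone utilities with unit costs, our results place the cost factor needed to approach $\tau/2$ between $1$ and $\frac32$, and we do not know its value. Also, the exponent of $\log n$ in Theorem \ref{thm:main} is $O(\epsilon^{-3})$ for fixed $\alpha$, because all plans are enumerated. It would be useful to reach the same curve with update complexity polynomial in $1/\epsilon$.

\end{document}
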